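\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1.}}

\title{Unavoidable Reversals in Inference on Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper counts how often a test of the feasibility of $p$ estimated linear
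inequalities in $d$ unknowns must change its decision as the sample grows.
Suppose that all coefficients are unknown, that the distribution of the data
varies continuously with them, and that no bound on the solution is given.
Every test whose two error probabilities vanish pointwise can then be forced,
under one fixed distribution and with probability close to one, to reverse
itself $p(d+1)-\binom d2$ times if $p>d$, and $2\lfloor p(p+3)/4\rfloor$ times
otherwise. These numbers are exact. Given a time-uniform error bound for the
estimated coefficients, we construct a consistent test that solves two
box-constrained linear programs per sample size and exceeds these numbers only
when the error bound fails. Under the same conditions and for $p>d\ge2$, we
deduce that $pd-d^2/2+O(p)$ changes of sign are the worst-case cost of nonempty
confidence intervals that shrink to the value of every finite linear program.
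\end{abstract}

\section{Introduction}

This paper studies how conclusions about the value
\begin{equation}\label{eq:LP}
v_0=\max\{\langle\rho,x\rangle\mid Mx\le\beta\},\qquad M\in\R^{p\times d},
\end{equation}
of a linear program (LP) evolve as data on $\mu=(\rho,\beta,M)$ accumulate. As
in \citet{BM}, the basic problem is to test the feasibility of an estimated
system of linear inequalities:
\begin{equation}\label{eq:H}
H_0:\ b\le A\eta\ \text{ for some }\eta\in\R^d,\qquad A\in\R^{p\times d}.
\end{equation}

\citet{BM} obtain two kinds of guarantee. With a known bound, or \emph{box}, on
the relevant variables, their confidence bounds are uniformly valid. With an
estimated box, they are pointwise valid and within order $N^{-1/2}$ of $v_0$,
and the only geometric requirement is that $v_0$ be finite. A pointwise
guarantee allows an interval to be short and wrong at one sample size, provided
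that it is corrected later. We ask how many such corrections it requires.
Could an effect be found significantly positive, then significantly negative,
then positive again, while the data generating process (DGP) stays the same?
How long can this continue if the procedure is designed to prevent it?

For problem \eqref{eq:H} with all coefficients unknown, the answer is
\begin{equation}\label{eq:K}
K(p,d):=
\begin{cases}
p(d+1)-\binom d2,& p>d,\\[2pt]
2\lfloor p(p+3)/4\rfloor,& p\le d.
\end{cases}
\end{equation}
For example, $K(4,2)=11$ and $K(10,5)=50$. Feasibility depends on $(A,b)$ only
through $(AA^\top,b)$, and for $p>d$ the latter pair has exactly $K(p,d)$ free
parameters. Thus every parameter that can matter is able to overturn the
decision once.

Our first result is the lower bound (Theorem~\ref{thm:lower}). It assumes that
the model contains DGPs whose laws vary continuously with $(A,b)$. Every test
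whose two error probabilities vanish at each DGP then makes $K(p,d)$ reversals
with probability close to one at some DGP. For a consistent test of fixed
asymptotic level, the rejection probability oscillates the same number of
times. The proof gives an explicit schedule of $K(p,d)$ arbitrarily small
perturbations, each of which changes whether the system is feasible.

A second result is that no more reversals are needed
(Theorem~\ref{thm:upper}). It assumes a bound on the estimation error that holds
at all sample sizes simultaneously with probability $1-\gamma$. We evaluate an
unweighted version of the statistic of \citet{BM} at a small box and at a large
one. For a suitable choice of the two boxes, the resulting test is consistent
and, with probability at least $1-\gamma$, reverses at most $K(p,d)$ times. The
argument views the statistic as a piecewise linear function of the size of the
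box. Each reversal reveals a linear piece at a new order of magnitude, and
algebraic dependence among the pieces limits the number of such orders.

A third result carries these bounds to the LP value
(Theorem~\ref{thm:value}). Under the same continuity assumption and for
$p,d\ge2$, intervals that are pointwise valid and shrink to $v_0$ can be made
to jump $K(p-1,d-1)$ times between neighborhoods of $+1$ and $-1$. This applies
to the intervals of \citet{BM} and to any future refinement with the same
guarantees. Conversely, given the error bound, any such interval can be
modified to change sign at most $K(p+1,d)$ times with probability $1-\gamma$,
at no cost in coverage or rate. If the coefficients are polynomials in $m$
unknown parameters, $m$ changes of sign suffice, and some LPs require $m$.

These are worst-case statements. The unfavorable DGP depends on the procedure,
and the sample sizes at which reversals occur may be very far apart.

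\paragraph*{Related literature.}
Existing impossibility results for these problems rest on a single
perturbation. \citet{GM} show that uniformly valid feasibility tests can have
trivial power, \citet{Vor} shows that LP values cannot be estimated uniformly
consistently, and \citet[Lemma~3.3]{Bai} compute the closure of the null
hypothesis for equations with polyhedral side constraints. The boundary of the
set of feasible systems is also the central object in the theory of ill-posed
LPs \citep{Ren,CLPT}. We determine how many times the passage across this
boundary can be iterated. We know of no earlier count of this kind for linear
inequalities.

The criterion comes from formal learning theory. The closest work is
\citet{KMW}, who show that consistent methods of causal discovery can be forced
to flip repeatedly and propose to rank methods by their number of flips. The
step from a chain of perturbations to a sequence of reversals is their
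Proposition~2, which we adapt. The length of such chains is a classical
topological invariant, related to Hausdorff's difference hierarchy
\citep[Section~22.E]{Kec} and to mind-change complexity \citep{LS}; see
\citet{DP} and \citet{GK} for topological criteria of testability. Our
contributions are the value \eqref{eq:K} and a test that attains it by linear
programming. Two further ideas are borrowed. The use of coefficients of very
different sizes to give linear inequalities a combinatorial behavior is
familiar from tropical convexity \citep{AGG}. Our counting lemma is a
quantitative form of the fact that transcendence degree bounds the rank of a
valuation \citep{Abh}.

Section~\ref{sec:ex} gives two examples. Section~\ref{sec:depth} states the
geometric result behind the lower bounds. Section~\ref{sec:con} constructs the
procedures, and Section~\ref{sec:prop} gives the assumptions and theorems.
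Proofs are in the Appendix.

\subsection{Notation}
Throughout, $p,d\ge1$. A \emph{system} is a pair $\nu=(A,b)$, and its
\emph{status} is ``feasible'' or ``infeasible'' according to whether
\eqref{eq:H} holds. For vectors, matrices and systems, $\|\cdot\|_\infty$ is
the largest absolute entry. We write $\one$ for a vector of ones and $(z)_+$
for the positive part of $z$. A DGP $Q$ is the law of an infinite sequence of
observations. A test $\psi_N\in\{0,1\}$ or an interval $C_N$ depends on the
first $N$ observations and possibly on independent simulation draws, and
$\psi_N=1$ denotes rejection. The number of \emph{reversals} of a test is
\[
\Rev(\psi):=\#\{N\ge1:\psi_{N+1}\ne\psi_N\}.
\]
A nonempty interval is \emph{positive} if it lies in $(0,\infty)$ and
\emph{negative} if it lies in $(-\infty,0)$. We write $\Rev(C)$ for the number
of sign changes in $(C_N)$ after all other terms are deleted.

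\section{Motivating Examples}\label{sec:ex}

\begin{example}[Instruments with signed violations]\label{ex:iv}
Let $Y$ be an outcome, $X\in\R^d$ a vector of regressors and $Z\in\R^p$ a vector
of instruments. A researcher who doubts exogeneity may restrict only the sign of
its failure, in the spirit of \citet{NR}, and impose
$E[Z(Y-X^\top\eta)]\le0$. Testing this specification is problem \eqref{eq:H}
with $A=E[ZX^\top]$ and $b=E[ZY]$.

Take $d=1$ and suppose that
\[
b_1\gg A_1\gg b_2\gg A_2\gg\dots\gg b_p\gg A_p>0.
\]
In small samples every moment is indistinguishable from zero, and the model
appears to hold. Once $b_1$ is detected, the first inequality looks like
$b_1\le0$ and the model is rejected. Once $A_1$ is detected, a large $\eta$
satisfies that inequality and the model is restored. The pattern repeats for
each instrument, which gives $K(p,1)=2p$ reversals. With several regressors the
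inequalities interact, and the count becomes quadratic.
\end{example}

\begin{example}[The sign of a counterfactual effect]
In the entry model discussed by \citet[Example~2.2]{BM}, the bounds on the
effect of a subsidy are values of LPs with estimated coefficients. The policy
conclusion depends on the sign of such a value. If inference is repeated as
data arrive, $\Rev(C)$ counts how often a significant finding is replaced by a
significant finding of the opposite sign. Theorem~\ref{thm:value} caps this
count for any given model. Whether a particular model attains the cap depends
on its structure.
\end{example}

\section{Geometric Formulation of the Problem}\label{sec:depth}

We measure how often the status of a system can be changed by successive small
perturbations. Every system has \emph{depth} at least $0$. A system has depth
at least $k+1$ if each of its neighborhoods contains a system of the opposite
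status and of depth at least $k$.

\begin{proposition}\label{prop:depth}
The system $(A,b)=(0,0)$ has depth at least $K(p,d)$.
\end{proposition}

The proof is in Appendix~\ref{app:depth}. The case $p=3$, $d=2$ shows the
mechanism. Write the system as $h_1,h_2,h_3\ge0$ with $h_j(\eta)=A_j\eta-b_j$,
and start from $h_j=0$. Each step below adds an arbitrarily small positive
multiple of the indicated function to one row.
\begin{center}
\begin{tabular}{lcccccccc}
\toprule
Row changed & $h_1$ & $h_1$ & $h_2$ & $h_2$ & $h_3$ & $h_2$ & $h_3$ & $h_3$\\
Function added & $-1$ & $\eta_1$ & $-1$ & $h_1$ & $-h_1$ & $\eta_2$ & $-1$ & $\eta_2$\\
Feasible afterwards? & no & yes & no & yes & no & yes & no & yes\\
\bottomrule
\end{tabular}
\end{center}
The fourth step lets the second row hold when the first has enough slack. The
fifth forces that slack to be zero. In larger systems the same slack can be
used and removed again by later pairs of rows.

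\begin{remark}
Both inequalities and the absence of a box are needed for large depth. If $A$
is known, or if $\eta$ is confined to a known box, the feasible systems form a
closed set and the depth is at most one. For equations $A\eta=b$, the integer
$\rank A+\rank[A\ b]$ is lower semicontinuous and its parity determines the
status. It therefore increases at each step, and the depth is at most
$\min\{2p,2d+1\}$. With ten instruments and five regressors in
Example~\ref{ex:iv}, this gives at most $11$ under exact exogeneity, against
$50$ under sign restrictions.
\end{remark}

\section{Construction of the Test and the Confidence Intervals}\label{sec:con}

For a system $\nu=(A,b)$ and $R\ge0$, define
\begin{equation}\label{eq:phi}
\begin{aligned}
\phi(\nu,R)&:=\min_{\|\eta\|_\infty\le R}\|(b-A\eta)_+\|_\infty\\
&\phantom{:}=\max\{b^\top\lambda-R\|A^\top\lambda\|_1\mid\lambda\ge0,\ \one^\top\lambda\le1\}.
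\end{aligned}
\end{equation}
The equality is LP duality. This is the box-constrained statistic of
\citet{BM} with unit weights. It is nonincreasing in $R$ and lies between $0$
and $\|b\|_\infty$.

Let $\hat\nu_N=(\hat A_N,\hat b_N)$ be an estimator and $r_N$ the error bound in
Assumption~\ref{ass:rad} below. Fix an integer $L\ge9$ and put
\[
a_N:=(4d\,r_N)^{-1/(L+1)}.
\]

\paragraph*{The two-box test.}
At a sample size with $a_N\ge8d$, we record
\begin{align*}
&\text{a \emph{feasible signal} if }\ \phi(\hat\nu_N,a_N)\le a_N^{-L},\\
&\text{an \emph{infeasible signal} if }\ \phi(\hat\nu_N,a_N^{L})\ge a_N^{-1}
\ \text{ and }\ \|\hat b_N\|_\infty\le a_N.
\end{align*}
Otherwise there is no signal. The first signal requires a nearly exact solution
in a small box. The second requires a substantial violation throughout a much
larger box. By monotonicity of $\phi$, they cannot occur together. The test sets
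$\psi_N=1$ if the most recent signal up to time $N$ is infeasible. It sets
$\psi_N=0$ if that signal is feasible or if there has been none.

\paragraph*{Screened intervals.}
For the LP \eqref{eq:LP}, compute the signals for the system
\begin{equation}\label{eq:sign}
A=\begin{bmatrix}-M\\ \rho^\top\end{bmatrix},\qquad
b=\begin{bmatrix}-\beta\\ 0\end{bmatrix}.
\end{equation}
When $v_0$ is finite, this system is feasible exactly if $v_0\ge0$. Given any
confidence interval $C_N$, set $C_N^*=C_N$ in three cases: $C_N$ is empty; $C_N$
is positive and there is a feasible signal at $N$; or $C_N$ is negative and
there is an infeasible signal at $N$. In all other cases, let $C_N^*$ be the
convex hull of $C_N\cup\{0\}$.

\section{Statistical Properties}\label{sec:prop}

Let $\mathcal Q$ be a class of DGPs. In the two assumptions below, $\vartheta$
stands for $\nu$ in the testing problem and for $\mu$ in the LP problem. The
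first is used only for lower bounds and the second only for upper bounds.

\begin{assumption}\label{ass:rich}
For every value of $\vartheta$, $\mathcal Q$ contains a DGP $Q_\vartheta$ with
those coefficients. For each $N$, the law of the first $N$ observations under
$Q_\vartheta$ is continuous in $\vartheta$ in total variation.
\end{assumption}

\begin{assumption}\label{ass:rad}
For a given $\gamma\in(0,1)$, there are estimators $\hat\vartheta_N$ and a known
nonincreasing sequence $0<r_N\to0$ such that, for every $Q\in\mathcal Q$,
\[
Q\bigl(\|\hat\vartheta_N-\vartheta(Q)\|_\infty\le r_N\text{ for all }N\bigr)\ge1-\gamma,
\qquad
Q\bigl(\|\hat\vartheta_N-\vartheta(Q)\|_\infty\le r_N\bigr)\to1.
\]
\end{assumption}

Assumption~\ref{ass:rad} holds for any $\gamma$ when $\hat\vartheta_N$ is a mean
of i.i.d.\ vectors whose coordinates have variance at most a known
$\bar\sigma^2$. Indeed, by the inequality of \citet{HR} and
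$\sum_N N^{-4/3}<4$, one can take $r_N=cN^{-1/3}$ with
$c^2=4\bar\sigma^2\dim(\vartheta)/\gamma$. Both assumptions hold in the
\emph{Gaussian model} of i.i.d.\ $\mathcal N(\vartheta,\Sigma)$ observations
with a fixed positive definite $\Sigma$.

We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass:rich} holds, and let $K=K(p,d)$ and
$\alpha\in[0,1)$. Let $\psi$ be a test with
$\limsup_N Q(\psi_N=1)\le\alpha$ at each $Q\in\mathcal Q$ satisfying $H_0$, and
with $Q(\psi_N=1)\to1$ at every other $Q\in\mathcal Q$. Then, for every
$\delta>0$, there are a DGP $Q\in\mathcal Q$ and sample sizes $N_0<\dots<N_K$
such that
\begin{equation}\label{eq:osc}
Q(\psi_{N_j}=1)<\alpha+\delta\ \ (j\text{ even}),\qquad
Q(\psi_{N_j}=1)>1-\delta\ \ (j\text{ odd}).
\end{equation}
In particular, if $\alpha=0$, then
$\sup_{Q\in\mathcal Q}Q(\Rev(\psi)\ge K)=1$.
\end{theorem}

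The next theorem shows that $K(p,d)$ cannot be replaced by a larger number.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:rad} holds, and let $\psi$ be the two-box test. At
each $Q\in\mathcal Q$, the probability that $\psi_N$ is correct tends to one.
Moreover:
\begin{enumerate}
\item[(a)] There is a constant $L_0$, depending only on $p$ and $d$, such that
for $L\ge L_0$,
\[
\sup_{Q\in\mathcal Q}Q\bigl(\Rev(\psi)>K(p,d)\bigr)\le\gamma.
\]
\item[(b)] For $L=9$, the same inequality holds with $K(p,d)$ replaced by
$c_0K(p,d)\log(2pd)$, where $c_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{remark}
The bound in Theorem~\ref{thm:upper} is uniform over $\mathcal Q$ and does not
involve the size of a solution, a condition number or a rank condition. We do
not evaluate $L_0$, and the test may remain silent until $N$ is very large. Its
purpose is to show that linear programming suffices to attain the optimal
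count. It has not been calibrated for practical use.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:lower} turns any system of depth $k$ into $k$
forced reversals. Combining this with Theorem~\ref{thm:upper} in the Gaussian
model shows that the maximal depth of a system is exactly $K(p,d)$.
\end{remark}

\subsection{Confidence Intervals for the LP Value}

At a DGP $Q$ with finite $v_0$, we call $C_N$ \emph{valid} if
$\liminf_N Q(v_0\in C_N)\ge1-\alpha$. We call it \emph{consistent} if its error
\[
e(C_N):=\sup_{v\in C_N}|v-v_0|,\qquad e(\emptyset):=0,
\]
tends to zero in probability.

\begin{theorem}\label{thm:value}
Consider the LP \eqref{eq:LP} and a sequence of intervals $C_N$.
\begin{enumerate}
\item[(a)] Suppose Assumption~\ref{ass:rich} holds, $p,d\ge2$, and $C_N$ is valid
and consistent at each $Q_\mu$ with $v_0=\pm1$. Let $k=K(p-1,d-1)$. For every
$\delta\in(0,1)$, there are a DGP $Q$ with $v_0=(-1)^k$ and sample sizes
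$N_0<\dots<N_k$ such that
\[
Q\Bigl(C_{N_j}\subseteq\bigl[(-1)^j-\delta,\,(-1)^j+\delta\bigr]
\text{ for all }j\Bigr)\ge1-\delta
\]
and $Q\bigl((-1)^j\in C_{N_j}\bigr)\ge1-\alpha-\delta$ for each $j$. If the
intervals are never empty, then $Q(\Rev(C)\ge k)\ge1-\delta$.

\item[(b)] Suppose Assumption~\ref{ass:rad} holds and $L\ge L_0(p+1,d)$. Then
$C_N^*\supseteq C_N$ and
\[
\sup_{Q\in\mathcal Q}Q\bigl(\Rev(C^*)>K(p+1,d)\bigr)\le\gamma.
\]
At each $Q$ with finite $v_0$ at which $C_N$ is consistent,
$e(C_N^*)=e(C_N)$ with probability tending to one.

\item[(c)] Suppose Assumption~\ref{ass:rad} holds and every $\mu(Q)$ lies in the
image of a given polynomial map on $\R^m$. If $L$ exceeds a constant depending
only on this map, then (b) holds with $m$ in place of $K(p+1,d)$. Conversely,
for every $m\ge1$ there is an affine family of LPs with $m$ parameters for which
(a) holds with $k=m$, the hypotheses of (a) being imposed only on that family.
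\end{enumerate}
\end{theorem}

For $p>d\ge2$, the counts in (a) and (b) differ by $p+d+2$, and both equal
$pd-d^2/2+O(p)$.

\begin{remark}
Theorem~5.6 of \citet{BM} states that their two-sided interval is valid and has
$e(C_N)=O_p(N^{-1/2})$, under sampling conditions and a nondegeneracy condition
(their Assumption~5.5). In the Gaussian model these conditions hold whenever
$v_0=\pm1$. To check nondegeneracy, let $x^*$ and $y^*$ be the minimum-norm
primal and dual solutions, and let $\zeta$ be the Gaussian limit of the
estimation error. A multiplier proportional to $(y^*,1)$ produces the variable
$y^{*\top}(\zeta_Mx^*-\zeta_\beta)-\zeta_\rho^\top x^*$, which has positive
variance because $x^*\ne0$. Part~(a) therefore applies to their interval.
Part~(b) modifies it while retaining its coverage and its $N^{-1/2}$ rate.
\end{remark}

\section{Conclusion}

Without a known box, pointwise consistent inference on an LP must allow its
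conclusions to be overturned repeatedly. For feasibility tests with all
coefficients unknown, and under Assumptions~\ref{ass:rich} and~\ref{ass:rad},
the minimax number of reversals is exactly $K(p,d)$. It is attained by comparing
one LP statistic at two box sizes. For the sign of an LP value with $p>d\ge2$,
we have determined the count only up to an additive term $p+d+2$. Closing this
gap, and computing the depth of specific structural models, are left open.

\appendix
\section{Proofs of Proposition~\ref{prop:depth} and Theorems~\ref{thm:lower},
\ref{thm:upper}, and \ref{thm:value}}

\subsection{Proof of Proposition~\ref{prop:depth}}\label{app:depth}
\begin{proof}
A \emph{move} is a perturbation that changes the status of the system and can be
taken arbitrarily small, given the earlier moves. By the definition of depth,
it suffices to make $K=K(p,d)$ successive moves from the zero system. Write the
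system as $h_j(\eta)=A_j\eta-b_j\ge0$, $j=1,\dots,p$. The notation $h_j\pe f$
(or $h_j\me f$) means that $\varepsilon f$ is added to (or subtracted from)
$h_j$, with a new, arbitrarily small $\varepsilon>0$ each time.

Steps 1--3 assume $p>d$. In this case
\begin{equation}\label{eq:Ksum}
K=2p+\sum_{i=1}^{d-1}(p-i).
\end{equation}

\step{1} We first give a basic schedule that uses all but a few of the $K$
moves. It has phases $j=1,\dots,p$. Phase $j$ ends with the move
$h_j\pe\eta_{\min\{j,d\}}$, which \emph{closes} row $j$. The schedule never
changes a closed row.

In phase $j$, let $c_j=\min\{j,d\}-1$ and $y_i=h_i$ for $i\le c_j$. During this
phase, the rows not yet closed will be affine functions of
$y=(y_1,\dots,y_{c_j})$. By induction, each $y_i$ is a positive multiple of
$\eta_i$ plus an affine function of $\eta_1,\dots,\eta_{i-1}$. Thus $y$ is a
system of affine coordinates for $(\eta_1,\dots,\eta_{c_j})$. A closed row
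$i\ge d$ has a positive coefficient on $\eta_d$, and $\eta_d$ occurs only in
such rows, so all of them hold when $\eta_d$ is large. Consequently,
\begin{equation}\label{eq:crit}
\text{the system is feasible}\iff\text{some }y\ge0\text{ satisfies all rows not yet closed.}
\end{equation}

Let $J_j=\{i\le c_j: j-i\text{ is odd}\}$ for $1\le j\le p-1$, and let
$J_0=J_p=\emptyset$. Phase $j$ consists of the following moves:
\begin{enumerate}
\item[(i)] $h_j\me1$;
\item[(ii)] for each $i\in J_j$ in turn, $h_j\pe y_i$ and then $h_{j+1}\me y_i$;
\item[(iii)] the closing move.
\end{enumerate}
At the start of the phase, $h_j$ is a combination of the $y_i$, $i\in J_{j-1}$,
with negative coefficients, and all later rows are zero. The system is feasible,
since $y=0$ satisfies these rows. Note also that $J_{j-1}\cap J_j=\emptyset$.

We check each move using \eqref{eq:crit}. After (i), $h_j<0$ for all $y\ge0$, so
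the system is infeasible. After $h_j\pe y_i$, it is feasible: take $y_i$ large
and the other coordinates zero. After $h_{j+1}\me y_i$, the inequality
$h_{j+1}\ge0$ forces every coordinate with a positive coefficient in $h_j$ to
vanish. Then $h_j<0$, and the system is infeasible. After (iii), the remaining
rows vanish at $y=0$, and the system is feasible.

An index $i\le d-1$ belongs to $J_j$ for $j=i+1,i+3,\dots$ up to $p-1$, that is,
in $\lfloor(p-i)/2\rfloor$ phases. By \eqref{eq:Ksum}, the schedule has $K-|O|$
moves, where
\[
O:=\{i\le d-1:p-i\text{ is odd}\}.
\]
In particular, $K$ and $|O|$ have the same parity. If $O$ is empty, we are done.
Otherwise, every $i\in O$ satisfies $i\le p-3$, so $O=J_{p-2}$. Moreover,
$J_{p-1}=\{1,\dots,d-1\}\setminus O$.

\step{2} Suppose $K$ is even. Split $O$ into pairs. In part (ii) of phase $p-2$,
replace the four moves for each pair $(u,w)$ by the following six. The last
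column gives the reason for the status. The coordinates of earlier pairs have
negative coefficients in $h_p$, so $h_p\ge0$ forces them to vanish.
\begin{center}
\begin{tabular}{lll}
\toprule
Move & Status & Reason\\
\midrule
$h_{p-2}\pe y_u$ & feasible & take $y_u$ large and the rest zero\\
$h_{p-1}\me y_u$ & infeasible & $h_{p-1}\ge0$ forces $y_u=0$, so $h_{p-2}<0$\\
$h_{p-1}\pe y_w$ & feasible & take $y_u$ large, $y_w$ much larger, and the rest zero\\
$h_{p}\me y_u$ & infeasible & $h_p\ge0$ forces $y_u=0$, so $h_{p-2}<0$\\
$h_{p-2}\pe y_w$ & feasible & take $y_w$ large and the rest zero\\
$h_{p}\me y_w$ & infeasible & $h_p\ge0$ forces $y_u=y_w=0$, so $h_{p-2}<0$\\
\bottomrule
\end{tabular}
\end{center}
Then close row $p-2$. From now on, $h_p\ge0$ forces $y_i=0$ for all $i\in O$. On
this face of the orthant, $h_{p-1}$ and $h_p$ are currently zero. Since
$J_{p-1}$ is disjoint from $O$, the argument of Step~1 applies to phases $p-1$
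and $p$ on that face. We have gained two moves per pair, for a total of $K$.

\step{3} Suppose $K$ is odd and $p\ge d+2$. Then $d\ge2$ and $c_{p-2}=d-1$. Fix
$u\in O$. In phase $p-2$, treat $O\setminus\{u\}$ in pairs as in Step~2. Then
make the move $h_{p-2}\pe y_u$, which gives a feasible system, and end the phase
\emph{without} closing row $p-2$. At this point
\[
h_{p-2}=\varepsilon y_u-\varepsilon_0-\ell_1+\ell_2,
\]
where $\varepsilon,\varepsilon_0>0$, and $\ell_1$ and $\ell_2$ are nonnegative
combinations of the coordinates in $J_{p-3}$ and $O\setminus\{u\}$,
respectively. Neither involves $y_u$.

Replace the coordinate $y_u$ by $y_u':=h_{p-2}$. Rows $p-1$ and $p$ do not
involve $y_u$, so their expressions are unchanged. Row $u$ becomes
\[
h_u=(y_u'+\varepsilon_0+\ell_1-\ell_2)/\varepsilon.
\]
On the new orthant, $h_p\ge0$ forces $\ell_2=0$, and hence $h_u>0$. This remains
true when further negative terms are added to $h_p$. Row $u$ is therefore
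redundant, and \eqref{eq:crit} holds in the new coordinates with only rows $p-1$
and $p$ to be satisfied. Run phase $p-1$ in these coordinates, with
$J_{p-1}\cup\{u\}$ in place of $J_{p-1}$, and stop after closing row $p-1$.

Relative to the basic schedule, we have gained $|O|-1$ moves from the pairs and
two in phase $p-1$. We have omitted two moves of phase $p-2$ and both moves of
phase $p$. The total so far is $K-3$.

Row $p$ is now a combination of all $d-1$ coordinates with negative
coefficients. Hence the rows not involving $\eta_d$ have a unique solution in
$\R^{d-1}$, at which row $u$ is slack. The other rows, which include row $p-1$,
have positive coefficients on $\eta_d$. By Lemma~\ref{lem:end}(a), two more
moves give a system with a unique solution in $\R^d$, at which row $p-1$ is
slack. Lemma~\ref{lem:end}(b) supplies the $K$th move.

\step{4} We treat the remaining cases. Suppose $K$ is odd and $p=d+1$. Then
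$d\ge2$, and $K(p,d-1)=K-2$ is odd. Apply Step~3 with $d-1$ variables and stop
before its last move. After these $K-3$ moves, the system does not involve
$\eta_d$ and has a unique solution in $\R^{d-1}$, at which one row is slack.
Lemma~\ref{lem:end} gives three more moves.

Finally, let $p\le d$. For $p=1$, use $h_1\me1$ and $h_1\pe\eta_1$. For $p\ge2$,
use the first $p-1$ variables to make $K(p,p-1)=p(p+3)/2-1$ moves. If this
number is even, it equals $K$. If it is odd, it equals $K-1$ and the last system
is infeasible. Adding $\varepsilon\eta_p$ to every row is then one more move.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $\nu_0=0$, and let $U_{-1}$ be the set of all systems. Suppose that $\nu_j$
lies in an open set $U_{j-1}$, has depth at least $K-j$, and is feasible exactly
if $j$ is even. By the hypotheses on $\psi$, there is a sample size $N_j$,
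larger than those already chosen, at which the $j$th inequality in
\eqref{eq:osc} holds under $Q_{\nu_j}$. By Assumption~\ref{ass:rich}, this strict
inequality holds under $Q_\nu$ for all $\nu$ in an open set $U_j$ with
$\nu_j\in U_j\subseteq U_{j-1}$. If $j<K$, choose $\nu_{j+1}\in U_j$ of the
opposite status and of depth at least $K-j-1$.

Proposition~\ref{prop:depth} starts this induction. The last system $\nu_K$ lies
in every $U_j$, so $Q=Q_{\nu_K}$ satisfies \eqref{eq:osc}. If $\alpha=0$, a union
bound gives $Q(\Rev(\psi)\ge K)\ge1-(K+1)\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Fix $Q$ and let $\nu=(A,b)$ be its system.

\step{1} We prove consistency. If $\|\hat\nu_N-\nu\|_\infty\le r_N$ and $R\ge1$,
the first expression in \eqref{eq:phi} gives
\begin{equation}\label{eq:err}
|\phi(\hat\nu_N,R)-\phi(\nu,R)|\le(1+dR)r_N\le\tfrac12R\,a_N^{-L-1}.
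\end{equation}
Note that $a_N\to\infty$. If $\nu$ is feasible, then $\phi(\nu,a_N)=0$ for large
$N$, and \eqref{eq:err} yields a feasible signal. If $\nu$ is infeasible,
Farkas' lemma and \eqref{eq:phi} give a constant $c>0$ with $\phi(\nu,R)\ge c$
for all $R$. Then $\phi(\hat\nu_N,a_N^L)\ge c-1/(2a_N)$, which yields an
infeasible signal for large $N$. By Assumption~\ref{ass:rad}, the correct signal
occurs at time $N$ with probability tending to one.

\step{2} From now on we work on the event
$\mathcal E=\{\|\hat\nu_N-\nu\|_\infty\le r_N\text{ for all }N\}$, which has
probability at least $1-\gamma$. By \eqref{eq:err}, a signal at time $N$ has the
following implications, with $s=a_N$:
\begin{equation}\label{eq:sig}
\begin{aligned}
\text{feasible signal}&\ \Longrightarrow\ \phi(\nu,s)\le\tfrac32s^{-L},\\
\text{infeasible signal}&\ \Longrightarrow\ \phi(\nu,s^L)\ge\tfrac1{2s}
\ \text{ and }\ \|b\|_\infty\le2s.
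\end{aligned}
\end{equation}
Suppose the decision changes at least $k\ge1$ times, counting from the initial
decision not to reject. Then there are $k$ alternating signals, the first of
them infeasible. Let $8d\le s_1\le\dots\le s_k$ be the corresponding values of
$a_N$. Weakening \eqref{eq:sig}, we have
\begin{equation}\label{eq:star}
\|b\|_\infty\le2s_1,\qquad
\phi(\nu,s_j^L)\ge\frac1{4s_j}\ \ (j\text{ odd}),\qquad
\phi(\nu,s_j)\le2s_j^{-L}\ \ (j\text{ even}).
\end{equation}

\step{3} We show that, for $L$ large enough, any system satisfying
\eqref{eq:star} with $\rank A\le q\le\min\{p,d\}$ has
\begin{equation}\label{eq:D}
k\le D(q):=p(q+1)-\tbinom q2.
\end{equation}
Put $B=\|b\|_\infty$. Since $\phi\le B$, we have $1/(4s_1)\le B\le2s_1$. By the
QR decomposition, there is an orthogonal matrix $U$ such that $AU$ is lower
trapezoidal and has zero columns beyond the first $q$. Let
$\tilde\nu=(AU/B,\,b/B)$. An orthogonal map changes $\|\cdot\|_\infty$ by a
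factor of at most $\sqrt d$, so
\[
\phi(\nu,\sqrt d\,R)\le B\,\phi(\tilde\nu,R)\le\phi(\nu,R/\sqrt d).
\]
Since $s_j\ge8d$, it follows from \eqref{eq:star} that
\[
\phi(\tilde\nu,s_j^{L-1})\ge\frac1{8s_js_1}\ge s_j^{-3}\ \ (j\text{ odd}),\qquad
\phi(\tilde\nu,s_j^2)\le8s_1s_j^{-L}\le s_j^{2-L}\ \ (j\text{ even}).
\]
In the terminology of Appendix~\ref{app:aux}, $\tilde\nu$ alternately fails and
passes at $s_1,\dots,s_k$.

The shape of $AU$ leaves $D(q)$ entries of $\tilde\nu$ free, and one entry of
$b/B$ equals $\pm1$. Thus $\tilde\nu$ belongs to one of $2p$ families, each
parametrized by $m=D(q)-1$ of the entries. Lemma~\ref{lem:count}(a) gives
$k-1\le D(q)-1$ once $L$ exceeds a constant. There are finitely many families,
so this constant can be chosen to depend only on $p$ and $d$. This proves
\eqref{eq:D}.

For $p>d$, taking $q=d$ proves part (a). For $L=9$ and any $p,d$, take
$q=\min\{p,d\}$. Then $m\le K(p,d)\le2pd$, and Lemma~\ref{lem:count}(b) proves
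part (b).

\step{4} It remains to prove (a) for $p\le d$. By \eqref{eq:D},
$k\le D(p)=p(p+3)/2$. We must exclude $k=D(p)$ when this number is odd, in which
case $k\ge5$.

The last two signals are then feasible and infeasible, in that order. By
\eqref{eq:sig} and monotonicity, $1/(2s_k)\le\frac32s_{k-1}^{-L}$, so
$s_k\ge s_{k-1}^2$. Let $\lambda$ attain the maximum in \eqref{eq:phi} at
$R=s_k^L$. The maximum is positive, so $\one^\top\lambda=1$ by homogeneity, and
\[
\sigma:=\|A^\top\lambda\|_1\le s_k^{-L}\,b^\top\lambda\le2s_1s_k^{-L}.
\]
Set $A'=A-\one\lambda^\top A$ and $\nu'=(A',b)$. Since $\lambda^\top A'=0$, we
have $\rank A'\le p-1$ and $\phi(\nu',s_k^L)\ge b^\top\lambda\ge1/(2s_k)$.
Furthermore, $|\phi(\nu',R)-\phi(\nu,R)|\le R\sigma$ for all $R$. For $j<k$,
\[
s_j^{L+1}\sigma\le2s_{k-1}^{L+2}s_{k-1}^{-2L}\le\tfrac14.
\]
Together with \eqref{eq:sig}, these bounds show that $\nu'$ satisfies
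\eqref{eq:star}. Step~3 now gives $k\le D(p-1)=D(p)-1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}
\begin{proof}
(a) To a system $(A,b)$ with $p-1$ rows and $d-1$ unknowns, associate the LP
\begin{equation}\label{eq:embed}
\max\{t\mid t\le1,\ (t+1)b\le A\eta\}
\end{equation}
in the variables $(t,\eta)$. It has $p$ constraints and $d$ variables, and its
coefficients are affine in $(A,b)$. The point $(-1,0)$ is always feasible. A
given $t\in(-1,1]$ is attainable exactly when $(A,b)$ is feasible. Hence the
value is $1$ for feasible systems and $-1$ for infeasible ones.

Repeat the induction of Appendix~\ref{app:lower} along these LPs. At stage $j$,
validity and consistency allow us to choose $N_j$ so that, under the current
DGP,
\[
Q\bigl(C_{N_j}\subseteq[(-1)^j-\delta,(-1)^j+\delta]\bigr)>1-\frac{\delta}{k+1},
\qquad
Q\bigl((-1)^j\in C_{N_j}\bigr)>1-\alpha-\delta.
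\]
Both inequalities persist on a neighborhood. All of them therefore hold at the
last DGP, and a union bound completes the proof.

(b) The inclusion holds by construction. The interval $C_N^*$ is positive only
at a feasible signal, and negative only at an infeasible one. So $\Rev(C^*)$ is
at most the number of alternations of the signals for \eqref{eq:sign}. By
Appendix~\ref{app:upper}, this number is at most $K(p+1,d)$ on $\mathcal E$.

If $v_0=0$, then $e(C_N^*)=e(C_N)$ always. If $v_0\ne0$ and $C_N$ is consistent,
then with probability tending to one $C_N$ is empty or has the sign of $v_0$. By
Step~1 of Appendix~\ref{app:upper}, the signal at $N$ also agrees with that sign
with probability tending to one. On these events, $C_N^*=C_N$.

(c) The system \eqref{eq:sign} now lies in the image of a polynomial map on
$\R^m$. By \eqref{eq:sig} and monotonicity, on $\mathcal E$ it passes at $a_N$
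whenever there is a feasible signal, and fails at $a_N$ whenever there is an
infeasible one. Lemma~\ref{lem:count}(a) bounds the number of alternations by
$m$. The other claims of (b) are unaffected.

For the converse, consider systems with one unknown and $m+1$ rows. The basic
schedule of Appendix~\ref{app:depth} changes the entries
$b_1,A_1,b_2,A_2,\dots$ one at a time. Let the first $m$ of these entries be the
parameters, and set the others to zero. The first $m$ moves stay within this
family, so the proof of (a) applies to the associated LPs \eqref{eq:embed} with
$k=m$.
\end{proof}

\section{Supporting Lemmas}\label{app:aux}

The first lemma provides the last three moves when $K(p,d)$ is odd.

\begin{lemma}\label{lem:end}
Let $c\ge1$, and consider a system that involves only
$\eta_1,\dots,\eta_{c+1}$.
\begin{enumerate}
\item[(a)] Suppose that the coefficient on $\eta_{c+1}$ is zero in a set $S$ of
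rows and positive in all other rows, if any. Suppose that the rows in $S$ have a
unique solution $\eta^*\in\R^c$, and that at least one of them is slack at
$\eta^*$. Then two moves lead to a system in the same variables that has a
unique solution in $\R^{c+1}$, at which every row outside $S$ is slack.
\item[(b)] If the system has a unique solution in $\R^{c+1}$, one move makes it
infeasible.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), replace $b$ by $b+\varepsilon\one$. A solution of the new system would
be an interior point of the old solution set, which is a single point.

For (a), write the rows in $S$ as $b_S\le A_Sz$ with $z\in\R^c$. By uniqueness,
$A_Sz\ge0$ implies $z=0$. Stiemke's lemma states that if no $z$ has $A_Sz\ge0$
and $A_Sz\ne0$, then $A_S^\top\lambda=0$ for some strictly positive $\lambda$.
For this $\lambda$, the slack row gives
\[
\lambda^\top b_S=-\lambda^\top(A_S\eta^*-b_S)<0.
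\]

The first move replaces $b_S$ by $b'=b_S+\varepsilon\one$, with $\varepsilon$
small enough that $\lambda^\top b'<0$. As in (b), the system $b'\le A_Sz$ is
infeasible. The system $-b'\le A_Sz$ is also infeasible, as multiplication by
$\lambda$ shows.

The second move replaces the rows in $S$ by
\[
(1-\varepsilon'\eta_{c+1})\,b'\le A_Sz.
\]
By the two infeasibility statements, the scalar factor can be neither positive
nor negative. Hence $\eta_{c+1}=1/\varepsilon'$, and then $z=0$. At this point
all rows outside $S$ are slack when $\varepsilon'$ is small.
\end{proof}

For the remaining lemmas, fix $L\ge9$. We say that a system $\nu$ \emph{passes}
at scale $s\ge2$ if $\phi(\nu,s^2)\le s^{2-L}$. We say that it \emph{fails} at
scale $s$ if $\phi(\nu,s^{L-1})\ge s^{-3}$. The next lemma shows that each change
between the two reveals a rational function of $\nu$ whose size lies between two
known powers of the scales.

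\begin{lemma}\label{lem:scale}
There is a finite set $\mathcal F$ of quotients $P/P'$ of integer polynomials in
the entries of $\nu$, depending only on $p$ and $d$, with the following
property. If $2\le s\le s'$, and $\nu$ passes at one of these scales and fails at
the other, then some $f=P/P'\in\mathcal F$ has $P'(\nu)\ne0$ and
\[
(s')^{-3}\le f(\nu)\le s^{3-L}.
\]
All these polynomials have degree at most $p+1$, and the absolute values of the
coefficients of each sum to at most $G:=pd\cdot p!$.
\end{lemma}

\begin{proof}
Fixing the signs of the coordinates of $A^\top\lambda$ divides the domain of the
maximum in \eqref{eq:phi} into polytopes, on each of which the objective is
linear. So for every $R$, some maximizer $\lambda$ solves $p$ linearly
independent equations chosen among
\[
\lambda_i=0,\qquad\one^\top\lambda=1,\qquad(A^\top\lambda)_l=0.
\]
Put $\tau=b^\top\lambda$ and $\sigma=\|A^\top\lambda\|_1$. By Cramer's rule,
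$\tau=P_1(\nu)/P_0(\nu)$ and $\sigma=P_2(\nu)/P_0(\nu)$ with $P_0(\nu)\ne0$. The
polynomials $P_0,P_1,P_2$ depend only on the chosen equations and signs.
Expanding the $p\times p$ determinants gives the stated bounds on degrees and
coefficients. Let $\mathcal F$ consist of all the quotients $P_1/P_0$ and
$P_2/P_1$ with nonzero denominator polynomial. Note that
$\tau-R'\sigma\le\phi(\nu,R')$ for every $R'$, with equality at $R'=R$.

Suppose $\nu$ passes at $s$ and fails at $s'$. Take $R=2s^2\le(s')^{L-1}$. Then
$\tau\ge\phi(\nu,2s^2)\ge(s')^{-3}$, and
\[
\tau=2(\tau-s^2\sigma)-\phi(\nu,2s^2)\le2\phi(\nu,s^2)\le s^{3-L}.
\]
Thus $f=P_1/P_0$ has the required property.

Suppose instead that $\nu$ fails at $s$ and passes at $s'$. Take $R=s^{L-1}$.
Then $\tau-s^{L-1}\sigma\ge s^{-3}$, so $\tau\ge s^{-3}$ and
$\sigma/\tau\le s^{1-L}$. On the other hand,
\[
\tau-(s')^2\sigma\le(s')^{2-L}\le s^{-4}\le\tau/2.
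\]
Hence $\sigma/\tau\ge1/(2(s')^2)\ge(s')^{-3}$, and $f=P_2/P_1$ has the required
property.
\end{proof}

Numbers of sufficiently different magnitudes satisfy no polynomial relation of
small degree and small coefficients.

\begin{lemma}\label{lem:norel}
Let $t\ge1$ be an integer and let $H\ge1$. Suppose that positive numbers
$u_1,\dots,u_n$ satisfy $u_1\le1/(H+1)$ and $u_{j+1}\le u_j^{t+1}$. Let $\Psi$ be
a nonzero polynomial of degree at most $t$ in each variable, whose nonzero
coefficients have absolute values in $[1,H]$. Then $\Psi(u_1,\dots,u_n)\ne0$.
\end{lemma}

\begin{proof}
Order the exponents $e\in\{0,\dots,t\}^n$ by $\sum_je_j(t+1)^{j-1}$. Passing from
one exponent to the next multiplies the monomial $u^e$ by
$w_j=u_j/(u_1\cdots u_{j-1})^t$ for some $j$. Since
$w_{j+1}/w_j=u_{j+1}/u_j^{t+1}\le1$, every $w_j$ is at most $w_1=u_1$. Let $u^e$
be the first monomial with a nonzero coefficient. Its term has absolute value at
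least $u^e$. The finitely many later terms have total absolute value strictly
less than $u^eHu_1/(1-u_1)\le u^e$.
\end{proof}

The last lemma converts the number of parameters into a bound on the number of
alternations.

\begin{lemma}\label{lem:count}
Let $\theta\mapsto\nu(\theta)$ be a polynomial map on $\R^m$. Suppose that, for
some $\theta$, the system $\nu(\theta)$ alternately passes and fails, in either
order, at scales $2\le s_0\le\dots\le s_k$.
\begin{enumerate}
\item[(a)] If $L$ exceeds a constant depending only on the map, then $k\le m$.
\item[(b)] Suppose that $L=9$, $m\le2pd$, and each entry of $\nu(\theta)$ is a
coordinate of $\theta$ or one of $0,\pm1$. Then $k\le c_1(m+1)\log(2pd)$ for an
absolute constant $c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scale}, there are $f_1,\dots,f_k\in\mathcal F$ whose values
$u_j=f_j(\nu(\theta))$ lie in $[s_j^{-3},s_{j-1}^{3-L}]$. Therefore
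\begin{equation}\label{eq:sep}
u_1\le2^{3-L},\qquad 0<u_{j+1}\le s_j^{3-L}\le u_j^{(L-3)/3}.
\end{equation}

(a) Regard the members of $\mathcal F$ as rational functions of $\theta$,
discarding those whose denominators vanish identically. The field $\R(\theta)$
has transcendence degree $m$. Hence every $(m+1)$-tuple of these functions,
repetitions allowed, satisfies a nonzero polynomial relation. This relation
holds at every point where the denominators are nonzero.

Fix one relation for each of the finitely many tuples, scaled so that its
smallest nonzero coefficient has absolute value one. Let $t\ge1$ bound their
degrees, and let $H$ bound their coefficients. Take $L\ge3t+6$ with
$2^{L-3}\ge H+1$. If $k\ge m+1$, then \eqref{eq:sep} and Lemma~\ref{lem:norel}
contradict the relation for $(f_1,\dots,f_{m+1})$.

(b) We use the pigeonhole argument of Siegel's lemma. Let $1\le n\le k$, and
write $f_j=P_j/P_j'$ as functions of $\theta$. Consider the $2^n$ products
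\[
\prod_{j=1}^nP_j^{e_j}(P_j')^{1-e_j},\qquad e\in\{0,1\}^n.
\]
A sum over any subset of them is a polynomial of degree at most $n(p+1)$. It is
determined by at most $(n(p+1)+1)^m$ integer coefficients, each of absolute value
at most $(2G)^n$. There are $2^{2^n}$ subsets, so two of the sums coincide if
\begin{equation}\label{eq:pig}
2^n>\bigl(n(p+1)+1\bigr)^m\log_2\bigl(2(2G)^n+1\bigr).
\end{equation}
In that case, dividing their difference by $\prod_jP_j'$ gives a nonzero
multilinear relation among $u_1,\dots,u_n$ with coefficients in $\{0,\pm1\}$. For
$L=9$, this contradicts \eqref{eq:sep} and Lemma~\ref{lem:norel} with $t=H=1$.

Thus $k<n$ for every $n\ge1$ satisfying \eqref{eq:pig}. The logarithm of the
right-hand side of \eqref{eq:pig} is at most an absolute constant times
$(m+1)\log(2npd)$. Since $m\le2pd$, the inequality holds for
$n=\lceil c_1(m+1)\log(2pd)\rceil$ when the absolute constant $c_1$ is large
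enough.
\end{proof}

\end{document}
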